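# Linear Regression under an Unknown Selection Rule with Tilted PCA: Exact and Robust Recovery Without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

In many regression problems, each response is produced by one of several linear models, and the covariate itself decides which one. Examples include max-linear regression, hard-routed mixtures of experts, and ReLU networks. Existing methods for recovering the slopes are tied to a particular selection rule, require well-separated slopes, or use $d^{\Theta(M)}$ samples for $M$ pieces in dimension $d$. In this paper, we propose a tilted principal component analysis (PCA) method for Gaussian covariates with unknown covariance and any unknown scale-invariant selection rule that depends on a fixed number of linear features. For a fixed number of pieces with convex selection regions, it recovers exactly every slope selected with probability at least $\epsilon$ from $O(d/\epsilon)$ samples, which is optimal. For arbitrary measurable rules, the sample size remains linear in $d$. The guarantees do not depend on the norms, separation or linear independence of the slopes, or on the conditioning of the covariance. They also tolerate adversarially corrupted responses and are stable under bounded noise.

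## 1 Introduction

Many tasks in learning and econometrics amount to estimating slopes $u_1,\dots,u_M\in\mathbb R^d$ from observations

$$
y_j\approx\langle u_{\iota_j},x_j\rangle,\qquad 1\le j\le N,
$$

where the index $\iota_j\in[M]$ is hidden. If $\iota_j$ is independent of $x_j$, this is mixed linear regression. Often, however, the index is chosen by a *selection rule* that looks at $x_j$: an agent picks the best option, a router picks an expert, or the input fixes the activation pattern of a network. Even for Gaussian covariates, two obstacles arise.

- The covariates assigned to a piece follow an unknown, non-Gaussian law. The moment identities used for mixed linear regression or for the maximum rule are therefore unavailable.
- The slopes may be linearly dependent and clustered at widely different scales, and the selection regions may be thin. No a priori bound then exists on the eigengaps that a spectral initialization needs.

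One can avoid both obstacles by fitting the polynomial $\prod_i(y-\langle u_i,x\rangle)$ [VMS05], but it has $d^{\Theta(M)}$ coefficients. This paper asks whether the slopes can be recovered exactly and efficiently from a number of samples linear in $d$, with an unknown selection rule and no assumption on the slopes.

### 1.1 Main contributions

We answer the question affirmatively for selection rules that depend on $r$ linear features of $x$ and do not change when $x$ is multiplied by a positive scalar. Here the constants in $O(\cdot)$ depend only on $M$ and $r$.

- When the selection regions are convex, $O(d/\epsilon)$ samples and $O(N^2d^2)$ operations suffice to recover exactly every slope selected with probability at least $\epsilon$. The sample size is optimal in both $d$ and $\epsilon$. A fraction of order $\epsilon/\log(e/\epsilon)$ of the responses may be corrupted adversarially, which is optimal up to the logarithm.
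- For an arbitrary measurable and possibly randomized rule of this type, $d\cdot(2/\epsilon)^{O(1)}$ samples suffice, and a dimension-free fraction of corruptions is tolerated.
- Under additional noise of magnitude $\nu$, the error is linear in $\nu$, again without any separation.

The constants are doubly exponential in a polynomial of $M$ and $\log r$, so these are fixed-parameter guarantees. Table 1 compares them with earlier ones.

| Method | Selection rule | Assumption on slopes | Samples (fixed $M,r$) |
|---|---|---|---|
| algebraic [VMS05] | arbitrary | none | $d^{\Theta(M)}$ or more |
| [LL18] | independent of $x$ | separation | nearly linear in $d$ |
| [CQW26] | independent of $x$ | none | $\mathrm{poly}(d/\epsilon)$ |
| [GPGR22, GM24, Zho26] | maximum | separation | polynomial |
| this paper | unknown, convex cones | none | $\Theta(d/\epsilon)$ |
| this paper | unknown, scale-invariant | none | $d\,(2/\epsilon)^{O(1)}$ |

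*Table 1: Global guarantees for recovering slopes selected with probability at least $\epsilon$. For their specific rules, [CQW26] and [Zho26] are polynomial in $M$, which our bounds are not.*

The main new ingredient is a dimension count. The vector $(x,y)$ has $d+1$ coordinates, but under a scale-invariant rule its radial law has only $d$ degrees of freedom. After whitening, this deficit of one appears as the trace of a computable matrix of rank at most $r+1$. It persists as directions are found, until one of them separates the pieces (Lemma 4). We thus obtain an eigenvalue of at least $1/(2r+2)$, regardless of the slopes.

### 1.2 Related work

**Mixed linear regression.** Li and Liang [LL18] learn separated components one at a time from nearly linearly many samples. Cao, Qi and Wang [CQW26] recently obtained exact recovery without separation in fully polynomial time. In that result the index is independent of the covariate. Treating the other pieces as outliers leads to list-decodable regression, whose algorithms take time $d^{\mathrm{poly}(1/\epsilon)}$ [KKK19, RY20]. Statistical query lower bounds indicate that this exponent must grow [DKP+21].

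**Covariate-dependent selection.** For hidden indices, the most studied rule is the maximum [GPGR22, CDIZ23, GM24, Zho26]. These works handle stochastic noise, and some allow intercepts, but they impose separation conditions. Kanj and Lee [KL26] obtain exact recovery for continuous piecewise linear models from $\widetilde O(d)$ samples, given a suitable initialization.

**Piecewise linear multi-index models.** The closest work in terms of the model is that of Chen, Klivans and Meka [CKM21]. They learn continuous, homogeneous, piecewise linear functions approximately, at a cost exponential in the ratio of the Lipschitz constant to the error; see also [DIKR25]. We grow a subspace one direction at a time, as in those papers and [CM20]. Our goal is exact recovery of the slopes, and we assume neither continuity nor a Lipschitz bound.

**Affine-invariant clustering and outlier removal.** Whitening followed by Gaussian reweighting is due to Brubaker and Vempala [BV08]. Tan and Vershynin [TV18] use reweighted PCA to detect a non-Gaussian radial law. Splitting a mixture recursively along a direction of very unequal variances is a known strategy, used in particular by Anderson et al. [ABB+24] for centered Gaussian components. Our outlier filter adapts [DV04, DKK+17].

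### 1.3 Paper organization and notation

Section 2 gives the model and the algorithm, Section 3 states the guarantees, and Section 4 concludes. All proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathrm{sym}(A)=(A+A^\top)/2$. The relation $A\in(1\pm\zeta)A'$ means $(1-\zeta)A'\preceq A\preceq(1+\zeta)A'$. We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^{d+1}$, whose last basis vector is $e_{d+1}$. Running times count exact operations on real numbers, including elementary functions, and an eigendecomposition is charged $O(d^3)$.

## 2 Problem Formulation and Algorithms

### 2.1 Problem formulation

Let $x\sim\mathcal N(0,\Omega)$, where $\Omega\succ0$ is unknown.

**Definition 1** (Scale-invariant selection rule). The index $\iota\in[M]$ follows a scale-invariant rule of rank $r\ge1$ if

$$
\mathbb P(\iota=i\mid x)=g_i(Bx).
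$$

Here $B\in\mathbb R^{r\times d}$ has rank $r$ and its row space contains $u_1,\dots,u_M$. The measurable functions $g_i$ satisfy $g_i(tz)=g_i(z)$ for all $t>0$.

The condition on the row space can always be met by adding at most $M$ rows to $B$. The slopes need not be distinct. We write $\pi_i=\mathbb P(\iota=i)$ and assume $\pi_i>0$.

Let $(x_j,\iota_j)$, $j\in[N]$, be independent copies of $(x,\iota)$. We observe

$$
X_j=(x_j,y_j),\qquad y_j=\langle u_{\iota_j},x_j\rangle+\xi_j+o_j.
$$

The noise satisfies $|\xi_j|\le\nu$. The outliers $o_j$ are arbitrary, and vanish outside a set $\mathcal O$ of size at most $\eta N$. An adversary may choose both after seeing all the pairs $(x_j,\iota_j)$. Neither $B$ nor the $g_i$ are known.

### 2.2 Tilted PCA

The algorithm is deterministic. Its inputs are the data, $M$, $r$, $\nu$, a target probability $\epsilon$, and a regularity parameter $\alpha$ from Section 3.1, for which $\alpha=\epsilon$ is always valid. It uses two integers $q_0$ and $q$, both polynomial in $M+r$, which are fixed in the appendix. Set

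$$
\widehat\Omega=\frac1N\sum_jx_jx_j^\top,\qquad \widehat\Pi=\mathrm{diag}(\widehat\Omega^{-1},0).
$$

The basic routine $\mathtt{Split}(S,\beta)$ takes a nonempty set $S\subseteq[N]$ and a tolerance $\beta$. It sets

$$
\zeta=\beta^{1/12},\quad \beta'=\beta^{1/q},\quad \rho=(\beta')^4,\quad \sigma=\rho^{2M}/4,\quad s_{\max}=\lceil\sigma^{-q_0}\rceil,
$$

and proceeds in three steps.

**Step 1: robust whitening.** Let $\mathcal Z\subseteq\mathbb R^d$ be spanned by the generalized eigenvectors of $|S|^{-1}\sum_{j\in S}x_jx_j^\top$ relative to $\widehat\Omega$ with eigenvalue at least $1/2$. Start with weights $\omega_j=1$ and repeat the following.

1. Form
$$
\widehat\Sigma=\frac1{|S|}\sum_{j\in S}\omega_jX_jX_j^\top+\frac{\nu^2}{\beta^2}e_{d+1}e_{d+1}^\top .
$$
2. In the inner product $a^\top\widehat\Sigma b$, take an orthonormal basis $\{b_l\}$ of the orthogonal complement of $\mathcal Z$, modulo $\ker\widehat\Sigma$. Compute the scores $h_j=\sum_l\langle b_l,X_j\rangle^2$.
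3. Let $S_{\rm top}$ contain the $\lceil2\beta|S|\rceil$ indices with the largest $\omega_jh_j$, omitting any of weight zero. Stop if $|S|^{-1}\sum_{j\in S_{\rm top}}\omega_jh_j\le4(r+1)\zeta$. Otherwise, multiply $\omega_j$ by $1-h_j/\max_{l\in S_{\rm top}}h_l$ for each $j\in S_{\rm top}$.

Record a *candidate* $\widehat u$ that minimizes $(u,-1)^\top\widehat\Sigma(u,-1)$. If $\widehat\Sigma$ is singular, return. Otherwise choose any $W$ with $W\widehat\Sigma W^\top=I$, and put

$$
\widehat Y_j=WX_j,\qquad\widehat Q=W^{-\top}\widehat\Pi W^{-1}.
$$

**Step 2: tilted PCA.** Start with $\widehat V=\{0\}$ and repeat the following $r+1$ times. Let $\widehat P$ project onto $\widehat V$. For $s=1,\dots,s_{\max}$, compute

$$
\widehat H_s=\mathrm{sym}\left[(I-\widehat P)\left(I-\widehat Q\,\frac{\sum_{j\in S}\omega_j\phi_j\widehat Y_j\widehat Y_j^\top}{\sum_{j\in S}\omega_j\phi_j}\right)(I-\widehat P)\right],\qquad \phi_j=e^{-s\|\widehat P\widehat Y_j\|^2/2}. \tag{1}
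$$

Choose the $s$ with the largest top eigenvalue, and add a corresponding eigenvector to $\widehat V$.

**Step 3: slabs.** Take every $\widehat a$ in a $\sigma^2$-net of the unit sphere of $\widehat V$, and every $\tau\in\{\rho^{2l+1}/2:0\le l<M\}$. Each pair defines a *child*

$$
S'=\{j\in S:|\langle\widehat a,\widehat Y_j\rangle|\le\tau\}.
$$

The routine $\mathtt{Search}(S,\beta)$ runs $\mathtt{Split}(S,\beta)$, then $\mathtt{Split}(S',\beta')$ on every nonempty child, and so on for $M$ levels. It returns all recorded candidates.

**Outer loop.** Define, for $\ell\in[M]$,

$$
w_1=\Big(\frac{\alpha}{64M}\Big)^2,\qquad\beta_\ell=w_\ell^{\,q^{M+1}},\qquad w_{\ell+1}=\beta_\ell^{\,q},
$$

and set

$$
\delta=w_{M+1},\qquad\Lambda=\delta^{-1}\sqrt{\log(e/\epsilon)},\qquad\mathcal T=\{\nu\Lambda^{2h}:1\le h\le M+1\}.
$$

For a list $\mathcal L$ of vectors and $t\in\mathcal T$, the unexplained samples are

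$$
S(\mathcal L,t)=\{j:|y_j-\langle v,x_j\rangle|>t\ \text{ for all }v\in\mathcal L\}.
$$

Starting from the empty list, extend each list of length less than $M$ in all possible ways by one candidate from $\mathtt{Search}(S(\mathcal L,t),\beta_\ell)$, with $t\in\mathcal T$ and $\ell\in[M]$. Output any generated list for which $|S(\mathcal L,t)|\le\epsilon N/16$ for some $t\in\mathcal T$. If $\nu=0$, delete from it the vectors that fit fewer than $\epsilon N/8$ samples exactly.

**Remark 1** (Covariance). Suppose every $x_j$ is replaced by $Ax_j$ for an invertible $A$. The weights do not change, and $W\,\mathrm{diag}(A^{-1},1)$ is an admissible whitening matrix that gives the same $\widehat Y_j$ and $\widehat Q$. Each candidate becomes $A^{-\top}\widehat u$. The analysis allows every admissible choice of $W$, so it may assume $\Omega=I$.

## 3 Theoretical Guarantees

### 3.1 Geometric assumptions

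The selection rule enters the bounds only through how well each piece fills a convex cone. For each $i$, fix a convex cone $\mathcal K_i\subseteq\mathbb R^r$ outside which $g_i$ vanishes. The choice $\mathcal K_i=\mathbb R^r$ is allowed. Put

$$
\mathcal C_i=\{x:Bx\in\mathcal K_i\},\qquad\alpha_i=\frac{\pi_i}{(\sup g_i)\,\mathbb P(x\in\mathcal C_i)}\in[\pi_i,1].
$$

**Definition 2** (Regularity). For $\alpha,\epsilon\in(0,1]$, the rule is $(\alpha,\epsilon)$-regular if $\alpha_i\ge\alpha\min\{1,\pi_i/\epsilon\}$ for all $i$.

Every rule is $(\epsilon,\epsilon)$-regular. If each $g_i$ is a multiple of the indicator of a convex cone, then the rule is $(1,\epsilon)$-regular, however thin the cones are.

We measure the error on piece $i$ by

$$
\|v\|_i^2=\mathbb E[\langle v,x\rangle^2\mid x\in\mathcal C_i].
$$

The event $|\langle v,x\rangle|\le\pi_i\|\Omega^{1/2}v\|/2$ has probability at most $\pi_i/2$. Hence $\|\Omega^{1/2}v\|\le3\|v\|_i/\pi_i$.

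### 3.2 Main results

Let $c$ be a sufficiently large absolute constant, and set

$$
K=(2/\alpha)^{(M+r)^{cM^2}}.
$$

For a failure probability $p\in(0,1)$, both theorems assume

$$
N\ge K\,\frac{d+\log(1/p)}{\epsilon},\qquad\eta\log\frac e\eta\le\frac\epsilon K. \tag{2}
$$

**Theorem 1** (Exact recovery). *Suppose that the selection rule is scale-invariant of rank $r$ and $(\alpha,\epsilon)$-regular, that (2) holds, and that $\nu=0$. The algorithm uses at most $KN^2d^2$ operations. With probability at least $1-p$, its output satisfies*

$$
\{u_i:\pi_i\ge\epsilon\}\subseteq\mathcal L\subseteq\{u_1,\dots,u_M\}.
$$

No quantity in Theorem 1 depends on $\Omega$ or on the values of the slopes. Pieces of arbitrarily small probability may be present, and no spurious slope is returned. The next theorem shows that the method does not rely on exact responses.

**Theorem 2** (Approximate recovery). *Under the same assumptions, but with any $\nu\ge0$, the algorithm uses at most $KN^2d^2$ operations. With probability at least $1-p$, it outputs a list $\mathcal L$ of at most $M$ vectors such that*

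$$
\min_{v\in\mathcal L}\|v-u_i\|_i\le K\nu\log^{M+1}(e/\epsilon)\qquad\text{whenever }\pi_i\ge\epsilon.
$$

For $\alpha=1$ and fixed $M$ and $r$, both requirements in (2) are essentially necessary.

**Proposition 1** (Optimality). *Let $M=2$, $r=1$, $\nu=0$ and $\epsilon\le1/2$. Suppose that $N\le d/(2\epsilon)$ or $\eta\ge2\epsilon$. Then every estimator that outputs a finite list misses a slope with $\pi_i\ge\epsilon$ with probability at least $1/2$ on some $(1,\epsilon)$-regular instance.*

### 3.3 A case study: piecewise linear models

Taking $\alpha=1$ and $\alpha=\epsilon$ in Theorem 1 gives the following.

**Corollary 1.** *Fix $M$, $r$ and $p$, and let $\nu=0$. If the selection regions are convex cones, all slopes with $\pi_i\ge\epsilon$ are recovered exactly from $O(d/\epsilon)$ samples in $O(d^4/\epsilon^2)$ operations. For every scale-invariant rule, $d\,(2/\epsilon)^{O(1)}$ samples suffice.*

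The first statement covers the first three examples below, and the second covers the last. In each case the tolerance to outliers is given by (2).

- *Max-linear regression.* Here $y=\max_i\langle u_i,x\rangle$ and $r\le M$. The maximum over the recovered slopes equals the true function outside a set of probability at most $M\epsilon$.
- *Hard-routed mixtures of linear experts.* Here $\iota=\arg\max_i\langle v_i,x\rangle$ for unknown routing vectors $v_i$, and $r\le2M$. The regression function is generally discontinuous.
- *ReLU networks without biases.* With $k$ hidden units and any depth, there are at most $2^k$ activation regions. They are convex cones, and $r\le k$. We recover the exact linear map on every region of probability at least $\epsilon$, without a bound on the weights or the Lipschitz constant.
- *General routers.* The rule may be any function of $Bx/\|Bx\|$, such as a softmax of cosine similarities, or the arg max of a bias-free ReLU network of unbounded size applied to $Bx$.

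## 4 Discussions

This paper shows that scale invariance of a low-rank selection rule suffices for exact and robust recovery of the slopes from linearly many samples, with no condition number. Several limitations remain. The constant $K$ is far too large for practical use, and we do not know its optimal growth in $M$. The dimension count does not cover intercepts or non-Gaussian covariates, and only the responses may be corrupted. Finally, we recover the slopes but do not learn the selection rule. Once the slopes are known, that task becomes a supervised classification problem.

## References

[ABB+24] P. Anderson, M. Bafna, R.-D. Buhai, P. K. Kothari, and D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

[BV08] S. C. Brubaker and S. Vempala. Isotropic PCA and affine-invariant clustering. *FOCS*, 2008.

[CDIZ23] Y. Cherapanamjeri, C. Daskalakis, A. Ilyas, and M. Zampetakis. What makes a good fisherman? Linear regression under self-selection bias. *STOC*, 2023.

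[CKM21] S. Chen, A. R. Klivans, and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. *FOCS*, 2021.

[CM20] S. Chen and R. Meka. Learning polynomials of few relevant dimensions. *COLT*, 2020.

[CQW26] Y. Cao, H. Qi, and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[DIKR25] I. Diakonikolas, G. Iakovidis, D. M. Kane, and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

[DKK+17] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017.

[DKP+21] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas, and A. Stewart. Statistical query lower bounds for list-decodable linear regression. *NeurIPS*, 2021.

[DV04] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 2004.

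[GJ95] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[GM24] J. Gaitonde and E. Mossel. Sample-efficient linear regression with self-selection bias. arXiv preprint, 2024.

[GPGR22] A. Ghosh, A. Pananjady, A. Guntuboyina, and K. Ramchandran. Max-affine regression: Parameter estimation for Gaussian designs. *IEEE Transactions on Information Theory*, 2022.

[KKK19] S. Karmalkar, A. R. Klivans, and P. K. Kothari. List-decodable linear regression. *NeurIPS*, 2019.

[KL26] H. Kanj and K. Lee. Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions. arXiv:2605.06959.

[LL18] Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. *COLT*, 2018.

[LV07] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

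[RY20] P. Raghavendra and M. Yau. List decodable learning via sum of squares. *SODA*, 2020.

[TV18] Y. S. Tan and R. Vershynin. Polynomial time and sample complexity for non-Gaussian component analysis: Spectral methods. *COLT*, 2018.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[VMS05] R. Vidal, Y. Ma, and S. Sastry. Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2005.

[Zho26] F. Zhou. Linear regression with self-selection bias in polynomial time. arXiv:2611.17228.

## Appendix A: Technical Lemmas

By Remark 1, we take $\Omega=I$. Let $U$ be the row space of $B$, and let $D=d+\log(1/p)$. The symbol $C$ denotes a number in $[1,2^{\mathrm{poly}(M+r)}]$ that may change between lines. It depends only on $M$ and $r$, and not on the choice of $q_0$ or $q$.

We use two standard facts.

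- A log-concave density on $\mathbb R^k$ with identity covariance is bounded by $2^{8k}k^{k/2}$ [LV07, Theorem 5.14].
- A class of sets defined by $O(1)$ polynomial inequalities of degree $O(1)$ with $k$ real parameters has VC dimension $O(k)$ [GJ95]. With probability $1-p$, its empirical probabilities from $n$ samples therefore have uniform error $O(\sqrt{(k+\log(1/p))/n})$, by [Ver18, Section 8.3] and the bounded differences inequality.

Let $\mathbb P_i$ and $\mathbb E_i$ refer to the law of $X=(x,\langle u_i,x\rangle)$ given $\iota=i$, and set $\Sigma_i=\mathbb E_iXX^\top$. The *cone law* is the law of the same vector given $x\in\mathcal C_i$, and $\Gamma_i$ is its second moment matrix. The cone law is log-concave, and $\mathbb P_i$ has density at most $1/\alpha_i$ with respect to it. Also,

$$
\|v-u_i\|_i^2=(v,-1)^\top\Gamma_i(v,-1).
$$

Selection depends only on the direction $\theta$ of the projection of $x$ onto $U$. Hence, under either law,

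$$
X=R\,(\theta,\langle u_i,\theta\rangle)+(x_\perp,0). \tag{3}
$$

Here $R\sim\chi_r$, the unit vector $\theta\in\mathcal C_i\cap U$, and the standard Gaussian $x_\perp$ on $U^\perp$ are independent. In particular, the $x$-blocks of $\Sigma_i$ and $\Gamma_i$ have norm at most $r$.

**Lemma 1.** *For every $i$, the following hold.*

*(a) If $a^\top\Gamma_ia\le1$, then $\mathbb E_i\exp(\langle a,X\rangle^2/C)\le2$.*

*(b) Let $A$ have $k\le r+1$ rows, with $A\Gamma_iA^\top\succeq\sigma^2I$ for some $\sigma>0$. Under $\mathbb P_i$, the density of $AX$ is at most $C/(\alpha_i\sigma^k)$. In particular, if $a^\top\Gamma_ia>0$, then*

$$
\mathbb P_i\big(|\langle a,X\rangle|\le t\big)\le\frac{Ct}{\alpha_i\sqrt{a^\top\Gamma_ia}}. \tag{4}
$$

*(c) $\alpha_i^2\Gamma_i/C\preceq\Sigma_i\preceq C\Gamma_i$.*

*Proof.* Write $\langle a,X\rangle=R\langle b,\theta\rangle+\langle b,x_\perp\rangle$ for the appropriate $b\in\mathbb R^d$.

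For (a), let $\mathcal B$ be the intersection of the closure of $\mathcal C_i\cap U$ with the unit ball. Let $h=\max_{z\in\mathcal B}|\langle b,z\rangle|$ be attained at $z_0$. The set $\frac34z_0+\frac14\mathcal B\subseteq\mathcal B$ has relative volume $4^{-r}$, and $|\langle b,z\rangle|\ge h/2$ on it. Under the cone law, $\theta$ is distributed as the direction of a uniform point of $\mathcal B$. Therefore

$$
a^\top\Gamma_ia\ge4^{-r-1}h^2+\mathbb E\langle b,x_\perp\rangle^2.
$$

Since $|\langle a,X\rangle|\le hR+|\langle b,x_\perp\rangle|$ under $\mathbb P_i$, claim (a) follows.

For (b), the identity $\mathbb ER^3=(r+1)\mathbb ER$ gives

$$
\mathrm{Var}(R)\ge\frac{\mathrm{Cov}(R,R^2)^2}{\mathrm{Var}(R^2)}=\frac{r-\mathrm{Var}(R)}{2r},
$$

so $\mathrm{Var}(R)\ge1/3$. Conditioning on $\theta$ shows that the covariance of the cone law is at least $\Gamma_i/(3r)$. Apply the density bound for log-concave laws to $AX$, and multiply by $1/\alpha_i$.

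The upper bound in (c) follows from (a). The lower bound follows from (4), with $t$ chosen to make its right side $1/2$. ∎

Let $G_i=\{j:\iota_j=i\}$ and $n_i=|G_i|$. The clean samples are $X_j^\circ=(x_j,\langle u_{\iota_j},x_j\rangle)$, and $\widehat{\mathbb E}_i$ denotes the average over those with $j\in G_i$. Put $\psi_A(X)=e^{-\|AX\|^2/2}$.

**Lemma 2.** *If $N\ge D$, then with probability at least $1-p$ the following hold for all $i$.*

*(a) $|n_i-\pi_iN|\le\pi_iN/2+CD$, and $\|\widehat\Omega-I\|\le C\sqrt{D/N}$.*

*(b) For all $\mathcal A\subseteq G_i$, $n\ge n_i$ and $|\mathcal A|\le t\le n$,*

$$
\sum_{j\in\mathcal A}X_j^\circ X_j^{\circ\top}\preceq C\big(t\log(en/t)+D\big)\Gamma_i\preceq C\big(\sqrt{tn}+D\big)\Gamma_i.
$$

*Likewise, $\|\sum_{j\in\mathcal A}x_jx_j^\top\|\le C(t\log(eN/t)+D)$ for all $\mathcal A\subseteq[N]$ with $|\mathcal A|\le t\le N$.*

*(c) If $n_i\ge D$, then $|(\widehat{\mathbb E}_i-\mathbb E_i)f|\le C(D/n_i)^{1/6}$ for every $f$ of the form*

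$$
\mathbf 1\{|\langle b,X\rangle|\le t\},\qquad\psi_A(X),\qquad\text{or}\qquad\psi_A(X)\langle a,X\rangle^2,
$$

*where $\mathrm{rank}(A)\le r+1$, $a^\top\Gamma_ia\le1$, and $b,t$ are arbitrary.*

*Proof.* Part (a) is Bernstein's inequality together with the usual bound for a Gaussian sample covariance.

For the first claim in (b), condition on the indices $\iota_j$. Fix a set $\mathcal A$ of size $t$ and a vector $a$ with $a^\top\Gamma_ia=1$. By Lemma 1(a),

$$
\mathbb P\Big(\sum_{j\in\mathcal A}\langle a,X_j^\circ\rangle^2>Cz\Big)\le2^te^{-z}.
$$

Take a union bound over the at most $(en_i/t)^t$ sets, and over a $1/2$-net of at most $5^{d+1}$ such vectors modulo $\ker\Gamma_i$. Allot failure probability $2^{-t}p/C$ to size $t$. The stated form follows because $t\log(en/t)$ increases in both $t\le n$ and $n$, and is at most $2\sqrt{tn}$. The same argument, without conditioning, applies to the Gaussian vectors $x_j$.

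For (c), we may assume that $A$ has $r+1$ rows. The sets $\{\|AX\|^2\le t_1,\ \langle a,X\rangle^2>t_2\}$ have VC dimension $O(rd)$, so their probabilities have uniform error $C\sqrt{D/n_i}$. This handles the indicators and, by integration over level sets, the functions $\psi_A$. It also gives error $Cz\sqrt{D/n_i}$ for $\psi_A(X)\min\{\langle a,X\rangle^2,z\}$.

By (b), at most $Cn_i/z$ samples have $\langle a,X_j^\circ\rangle^2>z$. By (b) again, they contribute at most $C(z^{-1/2}+D/n_i)$ to the empirical mean. By Lemma 1(a), the population tail contributes at most $C/z$. Choose $z=(n_i/D)^{1/3}$. ∎

From now on we work on the event of Lemma 2, and all arguments are deterministic.

## Appendix B: Analysis of One Split

For nonempty $J\subseteq[M]$, let $G_J=\bigcup_{i\in J}G_i$ and $n_J=|G_J|$.

**Definition 3.** Let $T=(S\cap G_J)\setminus\mathcal O$. The set $S$ *$(w,\beta)$-captures* $J$ if:

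1. $n_i\ge wn_J$, $\alpha_i\ge w$ and $n_i\ge D/\beta$ for every $i\in J$;
2. each of $|G_J\setminus T|$, $|S\setminus T|$ and $\|\sum_{j\in S\setminus T}x_jx_j^\top\|$ is at most $\beta n_J$.

**Proposition 2.** *There are integers $q_0,q\le\mathrm{poly}(M+r)$ with the following property. Suppose that $S$ $(w,\beta)$-captures $J$, where $w\le1/2$ and $\beta'=\beta^{1/q}\le w^q$. Then in $\mathtt{Split}(S,\beta)$ at least one of the following holds:*

*(i) $\|\widehat u-u_i\|_i\le\nu/\beta^3$ for all $i\in J$;*

*(ii) some child $(w,\beta')$-captures a nonempty proper subset of $J$.*

We keep these hypotheses throughout this appendix. Lemma 4 fixes $q_0$ independently of $q$. Each of $C$, $1/w$, $1/\rho$, $1/\sigma$ and $s_{\max}$ is then at most $(\beta')^{-\mathrm{poly}(M+r)}$, with an exponent independent of $q$. Since $\zeta=(\beta')^{q/12}$, a large polynomial $q$ meets every smallness requirement on $\zeta$ and $\beta$ below.

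Write $n=n_J$, and let $\mathbb E_J=\sum_{i\in J}(n_i/n)\mathbb E_i$. Define

$$
\Sigma=\mathbb E_JXX^\top,\qquad\Sigma^+=\Sigma+(\nu/\beta)^2e_{d+1}e_{d+1}^\top.
$$

We have $\big||S|-n\big|\le\beta n$ and $\beta n\ge D\ge1$. Lemma 1(c) and the noise bound give, for $i\in J$ and $j\in T$,

$$
\Gamma_i\preceq Cw^{-3}\Sigma,\qquad\langle a,X_j-X_j^\circ\rangle^2\le\beta^2a^\top\Sigma^+a. \tag{5}
$$

### B.1 Robust whitening

By Lemma 2(b) and (5), any $4\beta n$ or fewer clean samples from $G_J$ have a sum of outer products at most $Cw^{-3}\sqrt\beta\,n\Sigma$. Consequently,

$$
\frac1{|S|}\sum_{j\in\mathcal A}X_jX_j^\top\preceq\zeta\Sigma^+\qquad\text{for }\mathcal A\subseteq T,\ |\mathcal A|\le4\beta n. \tag{6}
$$

Call weights $\omega_j\in[0,1]$ *admissible* if $\sum_{j\in T}(1-\omega_j)\le\beta n$. For admissible weights and $\mathrm{rank}(A)\le r+1$, we claim

$$
\begin{aligned}
\Big|\frac1{|S|}\sum_{j\in T}\omega_j\psi_A(X_j^\circ)\langle a,X_j\rangle^2-\mathbb E_J\psi_A(X)\langle a,X\rangle^2\Big|&\le\zeta\,a^\top\Sigma^+a,\\
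\Big|\frac1{|S|}\sum_{j\in T}\omega_j\psi_A(X_j^\circ)-\mathbb E_J\psi_A(X)\Big|&\le\zeta.
\end{aligned} \tag{7}
$$

To verify the first line, measure errors in units of $a^\top\Sigma^+a$. By Lemma 2(c), the clean average over $G_J$ has error at most $Cw^{-3}\beta^{1/6}$. The missing weight totals at most $2\beta n$, so it is a convex combination of indicators of sets of size at most $4\beta n$. Removing it costs at most $Cw^{-3}\sqrt\beta$. Changing the normalization and adding the noise cost $O(\beta)$, by (5) and Cauchy–Schwarz. The second line is proved in the same way.

**Lemma 3.** *Step 1 stops after at most $|S|$ updates. Its final weights are admissible, and*

$$
\frac1{|S|}\sum_{j\in S\setminus T}\omega_jX_jX_j^\top\preceq C\zeta\Sigma^+,\qquad\widehat\Sigma\in(1\pm C\zeta)\Sigma^+.
$$

*Proof.* Each update sets a positive weight to zero, which bounds the number of updates.

Lemma 2(a) gives $\|\widehat\Omega-I\|\le\zeta$. For a unit vector $a\in U^\perp$, (7) with $A=0$ gives $|S|^{-1}\sum_{j\in S}\langle a,x_j\rangle^2\ge1-\zeta$. By Courant–Fischer, $\dim\mathcal Z\ge d-r$, so there are at most $r+1$ vectors $b_l$. For a unit vector $a\in\mathcal Z$,

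$$
\frac{1-\zeta}2\le\frac1{|S|}\sum_{j\in S}\langle a,x_j\rangle^2\le(1+\zeta)a^\top\Sigma a+2\beta.
$$

Thus $a^\top\Sigma a\ge\|a\|^2/4$ on $\mathcal Z$.

We show inductively that $T$ loses no more weight than $S\setminus T$. While this holds, the weights are admissible, and (7) gives $\widehat\Sigma\succeq(1-\zeta)\Sigma^+\succeq\Sigma^+/2$. Since $|S_{\rm top}|\le4\beta n$, (6) implies

$$
\frac1{|S|}\sum_{j\in S_{\rm top}\cap T}\omega_jh_j\le\zeta\sum_lb_l^\top\Sigma^+b_l\le2(r+1)\zeta.
$$

If an update occurs, this is less than half the corresponding sum over $S_{\rm top}$. The weight removed from $j$ is proportional to $\omega_jh_j$, so the induction continues.

At termination, $|S|^{-1}\sum_{j\in S\setminus T}\omega_jh_j\le4(r+1)\zeta$, because $|S\setminus T|\le\lceil2\beta|S|\rceil$. Decompose any $a$ as $a_0+a_1+a_2$, with $a_0\in\ker\widehat\Sigma$, $a_1\in\mathcal Z$ and $a_2\in\mathrm{span}\{b_l\}$. Samples of positive weight are orthogonal to $a_0$. Hence

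$$
\frac1{|S|}\sum_{j\in S\setminus T}\omega_j\langle a,X_j\rangle^2\le4\beta\|a_1\|^2+8(r+1)\zeta\,a_2^\top\widehat\Sigma a_2\le C\zeta\,a^\top\widehat\Sigma a.
$$

Together with (7), this gives $\widehat\Sigma\preceq(1+\zeta)\Sigma^++C\zeta\widehat\Sigma$. Both claims follow. ∎

### B.2 The dimension count

Suppose that $\Sigma$ is invertible. For an orthogonal matrix $O$, define

$$
Y=O\Sigma^{-1/2}X,\qquad\mathcal E=O(U\times\mathbb R),\qquad Q=O\Sigma^{1/2}\,\mathrm{diag}(I_d,0)\,\Sigma^{1/2}O^\top.
$$

By (3), $\Sigma$ preserves $U\times\mathbb R$ and is the identity on $U^\perp$. So $Q$ preserves $\mathcal E$, is the identity on $\mathcal E^\perp$, and has norm at most $r$. Under $\mathbb E_J$ we can write

$$
Y=R\Theta+G,\qquad\Theta\in\mathcal E,\qquad\Theta^\top Q\Theta=1.
$$

Here $G$ is standard Gaussian on $\mathcal E^\perp$, and $R,\Theta,G$ are independent. Note that $\dim\mathcal E=r+1$, whereas $R\sim\chi_r$.

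Let $V\subseteq\mathcal E$ have dimension $k$ and orthogonal projector $P$. Define

$$
L(s)=\mathbb E_Je^{-s\|PY\|^2/2},\qquad\mathbb E^{(s)}f=\frac{\mathbb E_J[f\,e^{-s\|PY\|^2/2}]}{L(s)},
$$

$$
H_s=\mathrm{sym}\big[(I-P)\big(I-Q\,\mathbb E^{(s)}YY^\top\big)(I-P)\big].
$$

Call a unit vector $v$ *thin* if $\mathbb E_i\langle v,Y\rangle^2<\sigma^2$ for some $i\in J$.

**Lemma 4.** *For every $s\ge1$, the range of $H_s$ lies in $\mathcal E\cap V^\perp$, and $L(s)\ge s^{-r/2}/C$. If $V$ contains no thin vector, then $k\le r$, and*

$$
\lambda_{\max}(H_s)\ge\frac1{2(r+1)}\qquad\text{for some integer }1\le s\le s_{\max}.
$$

*Proof.* The tilt does not involve $G$. Thus $\mathbb E^{(s)}YY^\top$ preserves $\mathcal E$ and is the identity on $\mathcal E^\perp$, which proves the claim about the range.

Put

$$
m(s)=s\,\mathbb E^{(s)}\|PY\|^2=-2\,\frac{d\log L}{d\log s}.
$$

Under the tilted law, conditionally on $\Theta$, the variable $(1+s\|P\Theta\|^2)R^2$ is $\chi^2_r$. Therefore

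$$
\mathbb E^{(s)}R^2+m(s)=r. \tag{8}
$$

In particular $m(s)\le r$. Jensen's inequality gives $L(1)\ge e^{-k/2}$, and integrating gives the lower bound on $L(s)$.

By (8),

$$
\mathrm{tr}\big(I-Q\,\mathbb E^{(s)}YY^\top\big)=r+1-\mathbb E^{(s)}R^2=1+m(s).
$$

Subtracting the trace over $V$ yields

$$
\mathrm{tr}H_s=1+m(s)-k+\mathbb E^{(s)}\big[(PY)^\top QY\big]\ge1+m(s)-k-\sqrt{r^3/s}. \tag{9}
$$

The inequality uses $|(PY)^\top QY|\le\sqrt r\,\|PY\|R$, Cauchy–Schwarz and (8).

Now assume that $V$ has no thin vector, and let $s_0=16(r+1)^3$. We claim that $m(s)\ge k-1/4$ for some integer $s\in[s_0,s_{\max}]$. This is trivial for $k=0$, so suppose it fails for some $k\ge1$.

The function $m(s)/s$ is nonincreasing, since its derivative is minus half the tilted variance of $\|PY\|^2$. For all real $s\in[s_0,s_{\max}]$, it follows that

$$
m(s)\le(1+1/s_0)(k-1/4)\le k-1/8.
$$

Integrating, and using $L(s_0)\ge e^{-s_0k/2}$, we obtain

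$$
L(s_{\max})\ge e^{-s_0k/2}\,s_{\max}^{-k/2+1/16}.
$$

On the other hand, Lemma 1(b) and (c) bound the density of $PY$ on $V$ by $C/(w\sigma^k)$. Hence

$$
L(s_{\max})\le\frac{C}{w\sigma^k}\,s_{\max}^{-k/2}.
$$

Since $\sigma\le w\le1/2$, the two bounds imply $s_{\max}^{1/16}\le C\sigma^{-r-2}$. We fix $q_0=\mathrm{poly}(M+r)$ large enough that this is false and that $s_{\max}\ge s_0$. This proves the claim.

For the resulting $s$, (8) gives $k\le r$, and (9) gives $\mathrm{tr}H_s\ge1/2$. The rank of $H_s$ is at most $r+1$, which completes the proof. ∎

### B.3 Proof of Proposition 2

Let $\varrho^2=\min_u(u,-1)^\top\Sigma(u,-1)$. Suppose first that $\varrho\le\nu/\beta^2$. By Lemma 3 and the definition of $\widehat u$,

$$
(\widehat u,-1)^\top\Sigma(\widehat u,-1)\le4(\varrho^2+\nu^2/\beta^2)\le8\nu^2/\beta^4.
$$

Then (5) gives alternative (i).

Assume from now on that $\varrho>\nu/\beta^2$. The $x$-block of $\Sigma$ is positive definite, so $\Sigma$ is invertible and $e_{d+1}^\top\Sigma^{-1}e_{d+1}=\varrho^{-2}$. It follows that $\Sigma^+\preceq(1+\beta^2)\Sigma$ and $\widehat\Sigma\in(1\pm C\zeta)\Sigma$.

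Take the polar decomposition $W\Sigma^{1/2}=FO$ with $F\succ0$, and use this $O$ in Appendix B.2. Then $WX=FY$, and

$$
\|F-I\|\le C\zeta,\qquad\|\widehat Q-Q\|\le C\zeta,\qquad\|W(X_j-X_j^\circ)\|\le2\beta^2\quad(j\in T). \tag{10}
$$

**Perturbation of the tilted matrix.** Let $P$ project onto a subspace of $\mathcal E$, and put $\gamma=\|\widehat P-P\|$. Divide both the numerator and the denominator in (1) by $|S|$. We pass to their population versions in four steps.

- Dropping $S\setminus T$ costs $C\zeta$, by Lemma 3.
- Evaluating $\phi_j$ at $X_j^\circ$ costs $C\sqrt s\beta^2$. This follows from (10), because $z\mapsto e^{-s\|\widehat Pz\|^2/2}$ is $\sqrt s$-Lipschitz.
- Passing to $\mathbb E_J$ costs $C\zeta$, by (7) with $A=\sqrt s\widehat PW$.
- Replacing $FY$ by $Y$ and $\widehat P$ by $P$ costs $Csw^{-6}(\gamma+\zeta)$. Indeed, $F\widehat PF-P$ has rank at most $2(r+1)$ and norm at most $\gamma+C\zeta$. The function $e^{-t}$ is $1$-Lipschitz for $t\ge0$. Finally, $\mathbb E_J\langle v,Y\rangle^4\le Cw^{-6}$ for unit $v$, by Lemma 1(a) and (5).

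The population numerator has norm at most one, and the denominator is $L(s)\ge s^{-r/2}/C$. Therefore, for all $s\le s_{\max}$,

$$
\|\widehat H_s-H_s\|\le\kappa(\gamma+\zeta),\qquad\kappa=Cw^{-6}s_{\max}^{r+1}, \tag{11}
$$

provided that $\kappa(\gamma+\zeta)\le1$.

**Finding a thin direction.** Let $\widehat P_k$ be the projector after $k$ rounds of Step 2. We construct $k$-dimensional subspaces $V_k\subseteq\mathcal E$, with projectors $P_k$, until one contains a thin vector. Write $\gamma_k=\|\widehat P_k-P_k\|$, starting from $V_0=\{0\}$ and $\gamma_0=0$. We maintain

$$
\gamma_k+\zeta\le\big(17(r+1)\kappa\big)^k\zeta.
$$

For large $q$ and $k\le r+1$, this ensures that $\kappa(\gamma_k+\zeta)\le1/(8r+8)$ and $\gamma_k\le\sigma^2/4$.

Suppose that $V_k$ has no thin vector. By Lemma 4 and (11), we have $k\le r$, and the unit eigenvector $\widehat v$ selected next has eigenvalue at least $1/(4r+4)$. In particular, $\widehat P_k\widehat v=0$.

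For the selected $s$, the range of $H_s$ lies in $\mathcal E\cap V_k^\perp$. The eigenvector equation therefore puts $\widehat v$ within $4(r+1)\kappa(\gamma_k+\zeta)$ of this subspace. Let $v$ be its normalized projection onto the subspace, and set $V_{k+1}=V_k+\mathrm{span}(v)$. Then

$$
\gamma_{k+1}\le\gamma_k+2\|\widehat v-v\|\le\gamma_k+16(r+1)\kappa(\gamma_k+\zeta),
$$

which maintains the bound.

Thus some $V_k$ with $k\le r+1$ contains a thin vector $v$. The net in Step 3 contains a point $\widehat a$ with

$$
\|F\widehat a-v\|\le C\zeta+\sigma^2+2\gamma_k\le2\sigma^2.
$$

Put $\sigma_i^2=\mathbb E_i\langle\widehat a,WX\rangle^2$. Since $\mathbb E_iYY^\top\preceq I/w$, some $i\in J$ has $\sigma_i\le\sigma+2\sigma^2/\sqrt w\le2\sigma$. Since $\mathbb E_JYY^\top=I$, some $i\in J$ has $\sigma_i\ge\|F\widehat a\|\ge1/2$.

**Splitting.** The $M$ intervals $(\rho\tau,\tau/\rho)$, with $\tau$ as in Step 3, are disjoint and lie in $(2\sigma,1/2)$. One of them contains no $\sigma_i$. For that $\tau$, the set $J'=\{i\in J:\sigma_i\le\rho\tau\}$ is a nonempty proper subset of $J$. Let $S'$ be the corresponding child.

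Call $j\in G_i$ *misplaced* in either of the following cases:

- $i\in J'$ and $|\langle\widehat a,WX_j^\circ\rangle|>\tau/2$;
- $i\in J\setminus J'$ and $|\langle\widehat a,WX_j^\circ\rangle|\le2\tau$.

The first event has probability at most $4\rho^2$, by Markov's inequality. The second has probability at most $C\rho/w$, by (4) and Lemma 1(c). By Lemma 2(c), the set $\mathcal A$ of misplaced indices has size at most $C\rho n/w$. Lemma 2(b) then gives

$$
\Big\|\sum_{j\in\mathcal A}x_jx_j^\top\Big\|\le Cn\sqrt{\rho/w}.
$$

Let $T'=(S'\cap G_{J'})\setminus\mathcal O$. Since $2\beta^2\le\tau/2$, (10) implies

$$
G_{J'}\setminus T'\subseteq(G_J\setminus T)\cup\mathcal A,\qquad S'\setminus T'\subseteq(S\setminus T)\cup\mathcal A.
$$

Because $n_{J'}\ge wn$, all three quantities in condition 2 of Definition 3 are at most

$$
Cw^{-2}\sqrt\rho\,n_{J'}=Cw^{-2}(\beta')^2n_{J'}\le\beta'n_{J'}.
$$

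Condition 1 is inherited from $J$. This proves alternative (ii). ∎

## Appendix C: Proof of Theorems 1 and 2

We take $K\ge\delta^{-2}$, so that (2) gives

$$
D\le\delta^2\epsilon N,\qquad\eta\log(e/\eta)\le\delta^2\epsilon. \tag{12}
$$

Suppose that $S$ $(w_\ell,\beta_\ell)$-captures $J$. At each of the $M$ levels of $\mathtt{Search}(S,\beta_\ell)$ we have $\beta'\le w_\ell^q$, so Proposition 2 can be applied repeatedly. Alternative (ii) can occur at most $M-1$ times. Hence some returned candidate $v$ satisfies

$$
\|v-u_i\|_i\le\nu/\beta_\ell^3\le\nu\Lambda\qquad\text{for some }i\in J. \tag{13}
$$

### C.1 Some list passes the output test

Fix a generated list $\mathcal L$. Let $\Delta_i=\min_{v\in\mathcal L}\|v-u_i\|_i$, with $\Delta_i=\infty$ for the empty list. The $M+1$ intervals $(t/\Lambda,t\Lambda]$, $t\in\mathcal T$, are disjoint, so we can choose $t$ whose interval contains no $\Delta_i$. When $\nu=0$, the intervals are empty and $t=0$.

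Call $i$ *finished* if $\Delta_i\le t/\Lambda$. Every unfinished piece has $\Delta_i>t\Lambda$. Write $S=S(\mathcal L,t)$.

**Finished pieces leave few samples.** Let $\lambda=\log(e/\epsilon)$ and $m_0=\delta^2\epsilon N/\lambda$. Then $\log(eN/m_0)\le2\lambda/\delta$ and $D/m_0\le\lambda$.

Fix a finished $i$, with $\Delta_i$ attained at $v$, and let $m=|(S\cap G_i)\setminus\mathcal O|$. If $\Delta_i=0$, then $m=0$. Otherwise, each of these $m$ samples has

$$
|\langle v-u_i,x_j\rangle|>t-\nu\ge\Lambda\Delta_i/2.
$$

If $m>m_0$, Lemma 2(b) would give

$$
\frac{\lambda}{4\delta^2}=\frac{\Lambda^2}4\le C\Big(\log\frac{eN}m+\frac Dm\Big)\le\frac{3C\lambda}\delta,
$$

which is false for large $q$. Thus $m\le m_0$.

Let $\mathcal A$ consist of the indices in $S$ that are corrupted or belong to a finished piece. By Lemma 2(b) and (12),

$$
|\mathcal A|\le(M+1)\delta^2\epsilon N,\qquad\Big\|\sum_{j\in\mathcal A}x_jx_j^\top\Big\|\le C\delta\epsilon N. \tag{14}
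$$

Let $n_*$ be the largest $n_i$ among unfinished pieces, or zero if there are none. If $n_*\le\epsilon N/(32M)$, then $|S|\le\epsilon N/16$ and $\mathcal L$ passes the output test. Assume otherwise.

**The remaining samples capture a group.** The $M$ intervals $[\sqrt{w_{\ell+1}},\sqrt{w_\ell})$ are disjoint, and one of the ratios $n_i/n_*$ equals one. So some interval contains no ratio of an unfinished piece. For this $\ell$, put $w=w_\ell$ and $\beta=\beta_\ell$, and define

$$
J=\{i\text{ unfinished}:n_i\ge\sqrt w\,n_*\}.
$$

We check that $S$ $(w,\beta)$-captures $J$, using $\delta\le\beta^q$.

For $i\in J$, we have $n_i/n_J\ge\sqrt w/M\ge w$, and (12) gives $D/n_i\le\delta\le\beta$. Lemma 2(a) gives $\pi_i\ge n_i/(2N)\ge\sqrt w\,\epsilon/(64M)$. By regularity, $\alpha_i\ge\alpha\sqrt w/(64M)\ge w$. This proves condition 1.

Every index in $S\setminus T$ lies in $\mathcal A$ or belongs to an unfinished piece outside $J$. Each such piece has fewer than $\beta^{q/2}n_*$ samples. By (14) and Lemma 2(b), both $|S\setminus T|$ and $\|\sum_{j\in S\setminus T}x_jx_j^\top\|$ are at most $C(\delta+\beta^{q/2})n_*\le\beta n_J$.

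Finally, let $i\in J$. An uncorrupted index $j\in G_i\setminus S$ has $|\langle v-u_i,x_j\rangle|\le2t$ for some $v\in\mathcal L$, while $\|v-u_i\|_i>t\Lambda$. By (4) and Lemma 2(c), such indices form a fraction at most $C(\delta/w+\delta^{1/6})\le\beta/2$ of $G_i$. Adding the corrupted indices gives $|G_J\setminus T|\le\beta n_J$. This proves condition 2.

By (13), $\mathcal L$ has an extension that strictly increases the number of pieces with $\Delta_i\le\nu\Lambda$. Such pieces are finished for every $t\in\mathcal T$. Starting from the empty list, we therefore reach a list that passes the test after at most $M$ extensions.

### C.2 Every list that passes is accurate

Suppose that $|S(\mathcal L,t)|\le\epsilon N/16$, and let $\pi_i\ge\epsilon$. Then $n_i\ge\epsilon N/4$ and $\alpha_i\ge\alpha$. At least half of the indices in $G_i$ are uncorrupted and lie outside $S(\mathcal L,t)$. Hence some $v\in\mathcal L$ satisfies $|\langle v-u_i,x_j\rangle|\le2t$ on a fraction at least $1/(2M)$ of $G_i$.

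By Lemma 2(c), this event has $\mathbb P_i$-probability at least $1/(4M)$. By (4),

$$
\|v-u_i\|_i\le\frac{Ct}\alpha\le\frac C\alpha\,\delta^{-2M-2}\,\nu\log^{M+1}(e/\epsilon). \tag{15}
$$

If $\nu=0$, this gives $v=u_i$. This vector fits at least $n_i-\eta N\ge\epsilon N/8$ samples, so it survives the final deletion. Almost surely, any $d$ of the covariates are linearly independent. A vector outside $\{u_1,\dots,u_M\}$ therefore fits at most $M(d-1)+\eta N<\epsilon N/8$ samples, and is deleted.

### C.3 Complexity

Step 1 takes $O(N)$ rounds of $O(Nd^2)$ operations. Step 2 takes $O(rs_{\max}Nd^2)$ operations. Step 3 creates at most $C\sigma^{-2(r+1)}$ children. Both the search and the outer loop have depth at most $M$, so the total cost is at most $\delta^{-\mathrm{poly}(M+r)}N^2d^2$.

Since $\delta=w_1^{\,q^{M(M+2)}}$ and $q\le\mathrm{poly}(M+r)$, this prefactor, the prefactor in (15), and $\delta^{-2}$ are all at most $(2/\alpha)^{(M+r)^{cM^2}}$ for an absolute constant $c$. This proves both theorems. ∎

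## Appendix D: Proof of Proposition 1

Take $\Omega=I$, $u_1=0$, $u_2\sim\mathcal N(0,I)$ and $B=u_2^\top$. Select piece 2 with probability $\epsilon$, independently of $x$. This rule is $(1,\epsilon)$-regular.

If $N\le d/(2\epsilon)$, Markov's inequality gives $n_2<d$ with probability at least $1/2$. On that event, the conditional law of $u_2$ given the data and all the indices has no atoms. Any finite list therefore misses $u_2$ almost surely.

If $\eta\ge2\epsilon$, then $n_2\le\eta N$ with probability at least $1/2$. On that event, the adversary sets every response to zero. The data are then independent of $u_2$, and the same conclusion holds.

Averaging over $u_2$ yields a fixed instance on which the estimator fails with probability at least $1/2$. ∎
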